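# Optimally sparse representation in general dictionaries beyond the coherence threshold via ℓ¹ minimization

Claude

*Autonomous unpublished manuscript*

**Let D be a dictionary of L unit vectors whose pairwise inner products have magnitude at most M. Donoho and Elad showed that one ℓ¹ minimization finds the sparsest representation of a signal if that representation has k < (1 + 1/M)/2 terms. We remove the restriction on k by allowing many ℓ¹ minimizations. For every dictionary, signal and k, the supports of all representations with at most k terms can be listed by solving $L^{O((1+k^2M^2)\log L)}$ linear programs. No uniqueness, conditioning or randomness is assumed. The sparsest representation is therefore found in quasi-polynomial time whenever k is at most a polylogarithmic multiple of 1/M. Examples show that the exponent for listing is optimal to within one logarithmic factor. We give applications to computing the Spark and to separating points, lines and planes.**

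A signal made of several kinds of features is often best described by a few atoms from an overcomplete collection. Finding the shortest description is hard in general, but becomes easy when the atoms are nearly orthogonal and very few are needed (1). The known guarantees of this kind stop at or near the point where two short descriptions can coexist. In this article we show that near-orthogonality continues to control the problem far beyond that point.

Let $D$ be a complex $N\times L$ matrix, $L\ge2$, whose columns, the atoms, have unit length. Let $M\in(0,1]$ bound the off-diagonal magnitudes of the Gram matrix $G=D^HD$. We then say that $D$ has coherence at most $M$. For a signal $y\in\mathbf C^N$, consider

$$(P_0)\qquad\text{Minimize }\|\gamma\|_0\quad\text{subject to}\quad D\gamma=y,\qquad[1]$$

where $\|\gamma\|_0$ counts nonzero entries. This problem is NP-hard (2), and exhaustive search for a $k$-term solution examines about $\binom Lk$ supports. Its usual convex substitute is

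$$(P_1)\qquad\text{Minimize }\|\gamma\|_1\quad\text{subject to}\quad D\gamma=y.\qquad[2]$$

Two questions arise once $k$ is too large for uniqueness: (*i*) multiplicity, how many supports can carry a $k$-term representation of one signal; and (*ii*) equivalence, how many ℓ¹ problems suffice to find all of them?

We show that both numbers are at most

$$\Lambda=L^{\,C(1+k^2M^2)\log L},\qquad[3]$$

with $C$ an absolute constant. For $k\le K/M$, with any fixed $K$, this is $L^{O(\log L)}$. For $1/M\le k=o(M^{-2}/\log L)$ it is $L^{o(k)}$. When $M$ is of order $N^{-1/2}$, the latter range reaches almost to $N$, whereas the classical guarantee ends at order $\sqrt N$.

The analysis replaces uniqueness by a packing estimate. This estimate limits the number of guesses needed by a search built on the capacity problems of ref. 1. The constants are large, and we make no claim of practical speed.

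We describe two applications.

- Computing the Spark: The size of the smallest dependent set of atoms can be found exactly, in quasi-polynomial time when it is of order $1/M$.
- Separating Geometric Components: All decompositions of a 3D array into a given number of digital points, lines and planes can be found, whether or not they are unique.

Logarithms are natural. We write $x_T$ for the restriction of a vector to an index set $T$, and $F_{TU}$ for a submatrix.

## The Highly Sparse Case

Our starting point is theorem 7 of Donoho and Elad (1), obtained independently by Gribonval and Nielsen (3).

**Theorem 1: Equivalence Below the Threshold (1, 3).** *If $y=D\gamma$ and $\|\gamma\|_0<(1+1/M)/2$, then $\gamma$ is the unique solution of both $(P_0)$ and $(P_1)$.*

Orthogonal matching pursuit succeeds in the same range (4), and uniqueness can fail at its endpoint (5). Additional structure improves the constant. For two orthobases, $(P_1)$ succeeds below $(\sqrt2-\frac12)/M$ (6), and ref. 7 treats pairs of general subdictionaries. Dragotti and Lu (8) pass the uniqueness threshold for spikes and sinusoids, listing in polynomial time all representations with fewer than $\sqrt2/M$ terms. Their method extends to certain other pairs in which one basis is local. Much larger sparsities can be handled under restricted isometry hypotheses (9) or for random supports (10), but those results do not cover every signal in every dictionary of given coherence.

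For general dictionaries, Abo Khamis *et al.* (11) introduced list versions of sparse approximation and asked for algorithms. Their coherence bounds concern approximate representations with limited overlap, at sparsities within the range of Theorem 1. Çivril (12) showed that sparse approximation is Unique-Games-hard at coherence $k^{-1+\epsilon}$, and asked whether it can be solved exactly assuming only coherence $O(1/k)$. Theorem 3 below does this in quasi-polynomial time for signals that have a $k$-term representation.

## A Packing Theorem for Arbitrary Dictionaries

We first isolate the consequence of incoherence that will be used.

*Definition 1, Flat Subspace:* A subspace $X\subset\mathbf R^n$, $n\ge2$, is *$M$-flat* if there is a real $n\times n$ matrix $F$ with all $|F_{ij}|\le M$ and $\dim\,(I-F)X\le2$.

For a dictionary $D$ and a signal $y$, put

$$X_y=\{x\in\mathbf C^L:\ Dx\in\mathbf Cy\}.\qquad[4]$$

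The matrix $F=I-G$ has entries bounded by $M$, and $(I-F)X_y\subset\mathbf C\,D^Hy$. Separating real and imaginary parts therefore makes $X_y$ an $M$-flat subspace of $\mathbf R^{2L}$.

We shall study vectors of a flat subspace that are unrestricted on a set $Z$ and have bounded ℓ¹ norm elsewhere. The atoms in $Z$ may be dependent or badly conditioned, but only a few directions are affected. Splitting off such directions is a familiar device (13), also used in sparse regression (14). For a nonempty set $J$, write $\|v\|_J^2=|J|^{-1}\sum_{j\in J}v_j^2$.

**Lemma 1: Elimination.** *Let $X$ be $M$-flat and $m\ge1/M$. Let $Z,J$ be disjoint, with $|Z|\le m$ and $J\neq\emptyset$. There are vectors $a_i\in\mathbf R^J$, $i\notin Z$, with $\|a_i\|_J\le2M$, and a subspace $W\subset\mathbf R^J$ of dimension at most $10m^2M^2$, such that*

$$x_J-\sum_{i\notin Z}x_ia_i\in W\qquad\text{for all }x\in X.\qquad[5]$$

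*Proof:* Give $\mathbf R^Z$ the norm $(m^{-1}\sum v_i^2)^{1/2}$ and $\mathbf R^J$ the norm $\|\cdot\|_J$. For these norms, both $F_{ZZ}$ and $F_{JZ}$ have Hilbert–Schmidt norm at most $mM$. Each thus has at most $4m^2M^2$ singular values above $\frac12$, and we may write

$$F_{ZZ}=A+A',\qquad F_{JZ}=B+B',$$

where $A,B$ have operator norm at most $\frac12$ and $A',B'$ have rank at most $4m^2M^2$. The operator $E=B(I-A)^{-1}$ has norm at most 1.

For $x\in X$, let $z=(I-F)x$. Then

$$(I-A)x_Z=F_{ZZ^c}x_{Z^c}+A'x_Z+z_Z,$$

$$x_J=Bx_Z+F_{JZ^c}x_{Z^c}+B'x_Z+z_J.$$

Using the first equation to substitute for $Bx_Z$ gives

$$x_J=(F_{JZ^c}+EF_{ZZ^c})x_{Z^c}+EA'x_Z+B'x_Z+(Ez_Z+z_J).$$

Let the $a_i$ be the columns of $F_{JZ^c}+EF_{ZZ^c}$. Each has norm at most $M+M$. The last three terms lie in a fixed subspace of dimension at most $8m^2M^2+2\le10m^2M^2$. ∎

We combine this with Maurey's sampling argument (15). For earlier algorithmic uses of that argument, see ref. 16.

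**Theorem 2: Packing.** *There is an absolute constant $C_0$ with the following property. Let $X\subset\mathbf R^n$, $m$, $Z$ and $J$ be as in Lemma 1. Suppose that every member of $\mathcal F\subset X$ obeys $\|x_{Z^c}\|_1\le m$, and that any two members differ by at least 1 in some coordinate of $J$. Then*

$$\log|\mathcal F|\le\frac{|J|}{256}+C_0\,m^2M^2\log(nm).\qquad[6]$$

*Proof:* Set $\eta=2^{-14}$. For $x\in\mathcal F$, write $x_J=v+w$, where $v=\sum_{i\notin Z}x_ia_i$ and $w\in W$.

The vector $v$ is the mean of a random vector with values in $\{0,\pm ma_i\}$. An average of $t=\lceil4m^2M^2/\eta^2\rceil$ independent copies has mean squared distance at most $\eta^2$ from $v$. Hence $v$ is within $\eta$ of one of the at most $(2n+1)^t$ possible averages.

Also $\|w\|_J\le m+2mM\le3m$. By comparison of volumes, the ball of radius $3m$ in $W$ has an $\eta$-net of at most $(1+6m/\eta)^{\dim W}$ points. The vectors $x_J$ are therefore covered by at most $\exp(C_0m^2M^2\log(nm))$ balls of radius $2\eta$ in $\|\cdot\|_J$.

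Consider one ball, with center $c$. For each member of $\mathcal F$ that it covers, round the entries of $2(x_J-c)$ toward zero. Distinct members give distinct integer vectors, all of ℓ¹ norm at most $4\eta|J|$. Since

$$\sum_{h\in\mathbf Z^J}e^{-8\|h\|_1}=(\coth4)^{|J|},$$

there are at most $(e^{32\eta}\coth4)^{|J|}\le e^{|J|/256}$ such integer vectors. Eq. **6** follows. ∎

## An Equivalence Theorem for Arbitrary Sparsity

We can now state the main result.

**Theorem 3: Equivalence.** *There is a deterministic algorithm which, given a dictionary $D$ of coherence at most $M$, a signal $y$ and an integer $1\le k\le L$, outputs exactly the supports of the vectors $\gamma$ with*

$$D\gamma=y,\qquad\|\gamma\|_0\le k.$$

*There are at most $\Lambda=L^{C(1+k^2M^2)\log L}$ such supports, where $C$ is an absolute constant. The algorithm solves at most $\Lambda$ problems of ℓ¹ minimization, each a linear program of size polynomial in $N$ and $L$. It performs at most $\Lambda\cdot\mathrm{poly}(N,L)$ further arithmetic operations.*

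A sparsest representation uses independent atoms, so it is determined by its support. Trying $k=1,2,\dots$ in turn, and enlarging $C$, gives:

**Corollary 1.** *All solutions of $(P_0)$ can be found within the bounds of Theorem 3, where $k$ is the optimal value. That value need not be known in advance.*

The linear programs involve only $D$, $y$ and small integers. For rational data the running time is thus $\Lambda$ times a polynomial in the input length.

Most of the proof goes into finding sets, not much larger than $k$, that contain the supports. The general plan of specifying a containing set by a short record of choices goes back to Kleitman and Winston (17).

**Lemma 2: Containers.** *Let $X\subset\mathbf R^n$ be $M$-flat and let $k$ be an integer with $1/M\le k\le n$. Using $n^{O(k^2M^2\log n)}$ linear programs, one can produce $n^{O(k^2M^2\log n)}$ sets of size at most $300k$ such that every $\gamma\in X$ with $\|\gamma\|_0\le k$ is supported in one of them.*

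The next three subsections prove this lemma. Throughout them, set

$$m=300k,\qquad r=\lfloor128\,C_0m^2M^2\log(nm)\rfloor+1,\qquad\nu=\frac m{2r}.\qquad[7]$$

Thus $r=O(k^2M^2\log n)$.

**Capacity Problems.** A *state* is a pair $(T,J)$ of disjoint index sets. Coordinates in $T$ will be exempt from the ℓ¹ penalty, as in ref. 18, and coordinates in $J$ will be set to zero. All other indices are *free*. Cover the real line by the seven intervals

$$\Delta_0=[-1,1],\quad\Delta_{\pm1}=\pm[1,2],\quad\Delta_{\pm2}=\pm[2,3],\quad\Delta_{\pm3}=\pm[3,\infty).$$

Intervals whose labels differ by at least 2 are at distance at least 1.

A *pattern* on a set $U$ of free indices is a map $p:U\to\{-3,\dots,3\}$. Generalizing the capacity problems of ref. 1, we associate with it the linear program

$$(Q_p)\qquad\text{Minimize }\|x_{T^c}\|_1\quad\text{subject to}\quad x\in X,\quad x_J=0,\quad x_i\in\Delta_{p(i)}\ \ (i\in U).\qquad[8]$$

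If it is feasible, we select one minimizer by a fixed rule and call it the solution.

For an integer $1\le s\le r$, call $p$ *$s$-cheap* if $(Q_p)$ is feasible with value at most $\nu s$. Two patterns on $U$ are *far* if their labels differ by at least 2 at some index. Let $\mathcal P(s,U)$ be a maximal family of pairwise far $s$-cheap patterns on $U$, chosen greedily in a fixed order. By maximality, every $s$-cheap pattern on $U$ is within 1, at every index, of some member of $\mathcal P(s,U)$.

*Definition 2, Rich Pair:* The pair $(s,U)$ is *rich* if $1\le s\le r$, $|U|\le2s$ and $|\mathcal P(s,U)|>e^{s/32}$.

In the absence of rich pairs, a few large coordinates of a vector reveal most of its other large coordinates. The proof is the double-sampling argument of Vapnik and Chervonenkis (19), in the margin form used by Bartlett (20).

**Lemma 3: Sampling.** *Suppose the state has no rich pair. Let $1\le s\le r$, and let $u\in X$ satisfy $u_J=0$ and $\|u_{T^c}\|_1\le\nu s$. Suppose that $H=\{i\notin T:|u_i|\ge3\}$ is nonempty, and let $\mu$ be a probability distribution on $H$. Then $s\ge32$. Moreover, there is a set $I\subset H$, $|I|\le s$, such that the solution $x$ of $(Q_p)$ for $p=3\,\mathrm{sign}(u_I)$ obeys*

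$$\|x_{T^c}\|_1\le\|u_{T^c}\|_1,\qquad\mu\{i:|x_i|\le1\}\le\tfrac14.\qquad[9]$$

*Proof:* Take $i\in H$. The vectors $\lambda u$, $|\lambda|\le1$, show that all seven patterns on $\{i\}$ are $s$-cheap. Hence $3\le|\mathcal P(s,\{i\})|\le e^{s/32}$, so $s\ge32$.

The first inequality in Eq. **9** holds for every $I$, because $u$ is feasible. Suppose the second fails for every $I$. Draw $i_1,\dots,i_s,i'_1,\dots,i'_s$ independently from $\mu$. Let $U$ be the set of indices drawn, and let $x$ be the solution for $I=\{i_1,\dots,i_s\}$.

Given the first $s$ draws, the number of $l$ with $|x_{i'_l}|\le1$ has mean at least $s/4$ and variance at most $s/4$. By Chebyshev's inequality, it is at least $s/8$ with probability at least $1-16/s\ge\frac12$.

The vector $x$ realizes an $s$-cheap pattern on $U$ with label $\pm3$ wherever $|x_i|\ge3$ and label 0 wherever $|x_i|\le1$. This pattern is within 1 of a member of $\mathcal P(s,U)$. So, with probability at least $\frac12$, some $q\in\mathcal P(s,U)$ satisfies

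$$|q(i_l)|\ge2\ \text{ for all }l,\qquad|q(i'_l)|\le1\ \text{ for at least }s/8\text{ values of }l.\qquad[10]$$

Now exchange $i_l$ and $i'_l$ with probability $\frac12$, independently for each $l$. This changes neither $U$ nor the distribution of the sample. For fixed draws and fixed $q$, Eq. **10** is either impossible or prescribes the orientation of at least $s/8$ pairs. The probability that it holds for some $q$ is therefore at most $e^{s/32}2^{-s/8}$. This is less than $\frac12$ for $s\ge32$, a contradiction. ∎

**The Search.** Start from $T=J=\emptyset$. If the current state has a rich pair, let $(s,U)$ be the first in a fixed order. The permitted moves are then:

- *Absorb*, at cost 0: add $U$ to $T$.
- *Discard*, at cost $s$: choose a subset of $U$ and add it to $J$.

If there is no rich pair, the permitted moves are:

- *Sample*, at any integer cost $1\le s\le r$: choose a pattern $p$ with labels $\pm3$ on at most $s$ free indices, with $(Q_p)$ feasible. For its solution $x$, add $\{i\notin T:|x_i|>1\}$ to $T$.

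Every move keeps $T$ and $J$ disjoint. The algorithm explores all sequences of moves of total cost at most $2r$ in which each move enlarges $T\cup J$. It outputs every set $T$ that it reaches with $|T|\le m$.

To count the sequences, note that a state has at most one move of cost 0 and at most $(2n+1)^s$ moves of cost $s\ge1$. Give a move of cost $s$ the weight $\theta^s$, where $1/\theta=(2n+1)(n+1)$, and multiply weights along a sequence. The moves from any state have total weight at most

$$1+\sum_{s\ge1}(n+1)^{-s}=1+1/n.$$

Sequences have length at most $n$, so their total weight is at most $e(n+1)$. Each explored sequence has weight at least $\theta^{2r}$. There are consequently $n^{O(r)}$ of them.

At any state, the rich pairs and the moves are determined by solving $(Q_p)$ for the at most $(7n+1)^{2r}$ patterns on at most $2r$ indices, followed by $n^{O(r)}$ comparisons. This establishes the counts in Lemma 2.

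**Reaching a Given Support.** Fix $\gamma\in X$ with support $S$, $|S|\le k$. We describe a sequence of moves that keeps $J\cap S=\emptyset$ and continues until $S\subset T$. Knowledge of $\gamma$ is used only to show that this sequence exists.

When the state presents a rich pair $(s,U)$, absorb if $|U\cap S|\ge s/128$, and otherwise discard $U\setminus S$.

When there is no rich pair, sample as follows. At the $l$th sampling move put

$$\tau_l=\min\{\tau_{l-1}/2,\ \|\gamma_{T^c}\|_\infty\},\qquad R_l=\frac{\|\gamma_{T^c}\|_1}{\tau_l},\qquad s_l=\lceil3R_l/\nu\rceil,$$

with $\tau_0=\infty$ and $R_0=0$. Apply Lemma 3 with $s=s_l$ and $u=3\gamma/\tau_l$, taking $\mu$ proportional to $|\gamma_i|$ on the nonempty set $H=\{i\notin T:|\gamma_i|\ge\tau_l\}$. Make the move, of cost $s_l$, given by the resulting pattern. By Eq. **9**, it adds at most $3R_l$ indices to $T$, and these carry at least three quarters of $\|\gamma_H\|_1$.

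This use of Lemma 3 requires $s_l\le r$, which is part of the next statement.

**Lemma 4: Cost of Sampling.** *At every sampling move $s_l\le r$, and the total cost of these moves is at most $r$. Throughout the sequence, $|T|\le280k$.*

*Proof:* Let $b_l=\tau_l^{-1}\sum_{i:\,|\gamma_i|\le2\tau_l}|\gamma_i|$. The thresholds decrease by a factor of at least 2 each time, so each $i\in S$ contributes at most $2+1+\frac12+\cdots=4$ to $\sum_lb_l$. Hence $\sum_lb_l\le4k$.

Suppose the first $l-1$ sampling moves have been made. We claim that

$$R_l\le\tfrac12R_{l-1}+b_l.\qquad[11]$$

If $\tau_l=\|\gamma_{T^c}\|_\infty$, then already $R_l\le b_l$. Otherwise $\tau_{l-1}=2\tau_l$. By the preceding sampling move, the entries of magnitude at least $\tau_{l-1}$ that remain outside $T$ have total magnitude at most $\frac14R_{l-1}\tau_{l-1}=\frac12R_{l-1}\tau_l$. The smaller entries contribute at most $b_l\tau_l$. This proves Eq. **11**.

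Summing gives $R_1+\dots+R_l\le8k$. In particular $3R_l/\nu\le24k/\nu\le r$, so $s_l\le r$ and the $l$th move can be made. Lemma 3 then gives $s_l\ge32$, whence $s_l\le6R_l/\nu$. The total cost is at most $48k/\nu=96kr/m\le r$.

Sampling adds at most $3\sum_l R_l\le24k$ indices to $T$. An absorbing move adds $|U|\le2s\le256|U\cap S|$ indices. The absorbed sets are disjoint, so these moves add at most $256k$ indices in all. ∎

Theorem 2 controls the remaining moves.

**Lemma 5: Cost of Discarding.** *Every discarded set is nonempty, and the total cost of the discarding moves is less than $r$.*

*Proof:* Consider a discarding move at $(s,U)$. Group the members of $\mathcal P(s,U)$ by their labels on $U\cap S$. Some group has more than

$$e^{s/32}\,7^{-s/128}\ge e^{s/64}$$

members, and they are pairwise far on $U\setminus S$. In particular, $U\setminus S$ is nonempty. The solutions of the corresponding problems $(Q_p)$ form a family in $X$ with three properties:

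(*a*) Each member vanishes on all previously discarded sets.

(*b*) Each member has ℓ¹ norm at most $\nu s$ outside the current $T$.

(*c*) Any two members differ by at least 1 somewhere on the set now being discarded.

Suppose the total cost of discarding reaches $r$. Stop at the first move where it does, and call the total $\sigma$, so that $r\le\sigma<2r$. At this time let $Z=S\cup T$. Then $Z\cap J=\emptyset$ and $|J|\le2\sigma$, while $|Z|\le m$ by Lemma 4.

Choose one vector from the family of each discarding move, and add the chosen vectors. There are at least $e^{\sigma/64}$ choices. By (*b*), every sum $x$ obeys $\|x_{Z^c}\|_1\le\nu\sigma\le m$.

Given two different choices, consider the first move at which they differ, and the set discarded at that move. The earlier summands agree, and the later summands vanish on this set by (*a*). By (*c*), the two sums differ by at least 1 somewhere on $J$.

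Theorem 2 now yields

$$\frac\sigma{64}\le\frac{2\sigma}{256}+C_0m^2M^2\log(nm).$$

Hence $\sigma\le128\,C_0m^2M^2\log(nm)<r$, a contradiction. ∎

Every move of our sequence enlarges $T\cup J$, and a move is available as long as $S\not\subset T$. The sequence therefore ends with $S\subset T$. By Lemmas 4 and 5, its cost is at most $2r$ and $|T|\le m$, so the algorithm outputs this $T$. Lemma 2 is proved.

**From Containers to Supports.** To prove Theorem 3, replace $M$ by $\max(M,1/k)$. Apply Lemma 2 to $X_y\subset\mathbf R^{2L}$ with sparsity $2k$, and retain an atom whenever either of its two real coordinates is retained. We obtain $L^{O(k^2M^2\log L)}$ sets $T$ of at most $600k$ atoms. Every representation of $y$ with at most $k$ terms is supported in one of them.

Let $\mathcal A_T$ be the complex affine space of representations of $y$ supported in $T$, and ignore $T$ if this space is empty. A null vector $h$ of $D$ supported in $T$ satisfies $F_{TT}h_T=h_T$, where $F=I-G$. Applying this to an orthonormal basis of such vectors gives

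$$d:=\dim\mathcal A_T\le\sum_{i,j\in T}|F_{ij}|^2\le(600kM)^2.\qquad[12]$$

For each $V\subset T$ with $|V|\le d$ and $\mathcal A_{T\setminus V}\ne\emptyset$, use Gaussian elimination to find the coordinates that do not vanish identically on $\mathcal A_{T\setminus V}$. Output this set of coordinates if its size is at most $k$.

Every output is the support of a generic member of $\mathcal A_{T\setminus V}$, and hence of a representation of $y$. Conversely, let $\gamma$ be a representation with support $S\subset T$, $|S|\le k$. The equations $x_i=0$, $i\in T\setminus S$, cut the nonempty space $\mathcal A_S$ out of $\mathcal A_T$. At most $d$ of them suffice to do so. Taking their indices as $V$ produces the output $S$.

There are at most $(L+1)^d=L^{O(k^2M^2)}$ choices of $V$ for each $T$. This completes the proof of Theorem 3. ∎

**Refinements.** The proof uses the Gram matrix only to supply a matrix $F$ with small entries that fixes every null vector of $D$. Let $M^*$ be the least nonnegative constant such that $\|h\|_\infty\le M^*\|h\|_1$ on the null space. Extending each coordinate functional from that space by the Hahn–Banach theorem gives the rows of such an $F$, with entries bounded by $M^*$. Since the null space has complex codimension at most 1 in $X_y$, Definition 1 is again satisfied.

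Theorem 3 therefore holds with $M^*$ in place of $M$. Lemma 5 of ref. 1 gives $M^*\le M/(1+M)$. Unlike the coherence, $M^*$ is unchanged by invertible row operations on $D$.

**Lower Bounds on the List Size.** Neither factor in the exponent of Eq. **3** can be removed, even if only the sparsest representations are to be listed.

**Theorem 4: Sharpness.** (*i*) *For each $\beta\in(1,2)$ there are $c>0$, arbitrarily large dictionaries of coherence at most $M$, and signals for which $(P_0)$ has value $k\asymp M^{-\beta}$ and at least $L^{ck^2M^2}$ solutions.*

(*ii*) *There are $c>0$, arbitrarily large dictionaries of coherence $M$, and signals for which $(P_0)$ has value less than $2/M$ and at least $L^{c\log L}$ solutions.*

*Proof:* (*i*) Let $d\ge5$ be prime. By the evaluation of Gauss sums, the $d^2$ chirps

$$t\mapsto d^{-1/2}\exp\{2\pi\sqrt{-1}\,(at^2+bt)/d\},\qquad a,b\in\mathbf Z_d,$$

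have coherence $d^{-1/2}$. Perturb them to unit vectors of coherence at most $2d^{-1/2}$, and choose $y\in\mathbf C^d$, so that any $d$ of these $d^2+1$ vectors are independent.

Fix an integer $\ell\ge1$. Give each perturbed chirp $g$ its own orthogonal copy of $\mathbf C^\ell$, and replace $g$ by the group of $\ell$ atoms

$$\ell^{-1/2}g\ \oplus\ (e_j-\ell^{-1}\mathbf 1),\qquad j=1,\dots,\ell.$$

Each group is orthonormal, and inner products between groups are at most $M=2/(\ell\sqrt d)$ in magnitude. There are $L=d^2\ell$ atoms.

Any representation of $y\oplus0$ has constant coefficients within each group. It needs at least $d$ groups, and any $d$ groups suffice. Thus $(P_0)$ has value $k=d\ell$ and has $\binom{d^2}{d}\ge d^d$ solutions, while $k^2M^2=4d$. Take $\ell=\lceil d^\alpha\rceil$, where $\alpha>0$ solves $\beta=(\alpha+1)/(\alpha+\frac12)$. Then $k\asymp M^{-\beta}$ and $\log L\asymp\log d$, as required.

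(*ii*) We use the standard extremal example for spikes $\delta_v$ and normalized Walsh functions $\psi_w$ on $\mathbf F_2^{2q}$, where $M=2^{-q}$. Each $q$-dimensional subspace $V$ gives the identity

$$\sum_{v\in V}\delta_v=\sum_{w\in V^\perp}\psi_w.$$

Remove $\delta_0$ from the dictionary and use it as the signal. Each $V$ then yields a different representation with $2/M-1$ terms. These are sparsest, because every dependent set in a union of two orthobases has at least $2/M$ elements (6). The graphs of $q\times q$ binary matrices supply $2^{q^2}$ subspaces, and $L<2^{2q+1}$. ∎

The exponent in Theorem 3 thus has the right order at $k=2/M$. At $k\asymp M^{-\beta}$, $1<\beta<2$, it is within a factor $O(\log L)$ of the best possible. We do not know whether that last factor is needed. Theorem 4 concerns listing, and does not bound the time needed to find a single solution.

## Stylized Applications

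We close with two problems considered in ref. 1.

**Computing the Spark.** The Spark of an overcomplete dictionary is the least size of a dependent set of atoms. Computing it is NP-hard in general (21). Ref. 1 bounds it from below through the Gram matrix and from above through ℓ¹ minimization. With $y=0$, Theorem 3 lists the supports of all null vectors having at most $k$ nonzeros. Increasing $k$ until a nonempty support appears gives:

**Theorem 5.** *If $D$ has coherence at most $M$ and Spark $\sigma$, then $\sigma$ and all dependent sets of that size can be found with $L^{O(\sigma^2M^2\log L)}$ linear programs.*

Here we used the bound $\sigma>1/M$ of ref. 1. In particular, for any fixed $K$, one can decide in quasi-polynomial time whether the Spark exceeds $K/M$.

**Separating Geometric Components.** For a prime $p$, take as atoms the normalized indicators of the points, lines and planes of $\mathbf Z_p^3$. This dictionary has $L=O(p^4)$ atoms and coherence $p^{-1/2}$ (1). Theorem 1 separates superpositions of up to about $\sqrt p/2$ objects. Theorem 3 applies to any number of them.

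**Theorem 6.** *For any $p\times p\times p$ array, the supports of all its decompositions into at most $k$ points, lines and planes can be listed with $\exp\{O((1+k^2/p)\log^2p)\}$ linear programs.*

The objects may have arbitrary amplitudes and may be linearly dependent.
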